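# Matching and Learning on Overloaded Service Platforms

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform routes each arriving job, irrevocably, to one of $J$ first-come, first-served queues and learns match rewards from completed jobs. Existing guarantees for this model require the arrival rate $\lambda$ to be below the capacity $J$. We ask what can be achieved when demand exceeds capacity and no job may be turned away. **Methodology/results:** With known rewards, it is asymptotically optimal to book one server through the end of the horizon and then send all unwanted jobs to it. With unknown rewards and excess demand $\delta=[\lambda-J]^+\le\sqrt T$, the minimax regret over $T$ periods is of order $\sqrt T+(\delta T)^{2/3}$, with no logarithmic factor. It would be of order $\sqrt T$ if jobs could wait before being assigned. For $\delta\ge1$, it would be of order $\delta^{1/3}T^{2/3}$ if rewards were revealed at assignment. **Managerial implications:** In overload, load balancing can forfeit a constant fraction of the payoff. Assigning on arrival and waiting for feedback each carry a further cost that no algorithm can remove.

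*Key words:* service platforms; overload; matching; online learning; minimax regret; queueing

## 1. Introduction

Many services name a provider as soon as a request arrives. A patient is given a physician, a manuscript an editor, and a lawsuit a judge. Sun, Chai, and Zhao (2023) model such a platform as a set of server-side queues. The reward of a match is collected and observed only when the job completes, so congestion slows learning. They propose two algorithms, the better of which has regret $O(\sqrt{T\log T})$, provided that capacity exceeds demand.

Their objective remains meaningful without this proviso, since a job still waiting at the end of the horizon simply earns nothing. If demand exceeds capacity by $\delta$ per period, at least about $\delta T$ jobs will go unserved, and the platform would like to choose which. However, it can neither decline a job nor reorder a queue. A job goes unserved only by joining a queue that already reaches past the horizon. The platform must therefore use up a server before it can be selective.

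Consider two servers and three job types, each arriving at rate one. Type 1 is valuable only at server 1, type 2 is equally valuable only at server 2, and type 3 is worthless. Splitting type 3 evenly puts two thirds of the capacity to valuable use. Sending all of it to one server puts three quarters to valuable use. If the two rewards differ slightly, the platform should give up the less valuable server. It does not know which one that is, and type 3 jobs keep arriving while it finds out. They take up capacity, and they stand in front of the jobs whose feedback would settle the question.

This paper makes three contributions.

- **The optimal use of an overloaded platform.** We determine the best payoff under known rewards to within $O(\sqrt T)$. It is attained by a two-phase plan that sacrifices a single server, and it is computed from $J$ linear programs. The set of attainable allocations need not be convex.
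- **The exact order of regret.** We give an algorithm with regret $O(\sqrt T+(\delta T)^{2/3})$ and a matching lower bound for all $J\ge2$ and three or more job types. The square-root rate survives up to $\delta\asymp T^{-1/4}$. Every fixed overload raises the exponent to $2/3$, and regret becomes linear at $\delta\asymp\sqrt T$.
- **The separate costs of routing and of delay.** We also solve two relaxed systems, as summarized in Table 1. Sun et al. (2023) identify a learning slowdown term in the upper bounds for their algorithms. The last two rows show that in heavy overload the slowdown multiplies the regret of the best possible algorithm by $\delta^{1/3}$.

| System | $0\le\delta\le1$ | $1\le\delta\le\sqrt T$ |
|---|---|---|
| Job-side queues | $\sqrt T$ | $\sqrt T$ |
| Server-side queues, immediate feedback | $\sqrt T+(\delta T)^{2/3}$ | $\delta^{1/3}T^{2/3}$ |
| Server-side queues, feedback at completion | $\sqrt T+(\delta T)^{2/3}$ | $\delta^{2/3}T^{2/3}$ |

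**Table 1** Minimax regret, up to factors that depend only on the numbers of types and servers

**Organization.** Section 2 discusses earlier work, and Section 3 gives the model and its full-information solution. Sections 4 and 5 present the algorithms and the regret bounds. Sections 6–8 contain a discussion, an example, and open questions. The proofs are in the E-Companion.

## 2. Literature Review

The closest work is Sun et al. (2023), whose model and objective we adopt. Related problems of matching under unknown rewards are studied by Liu et al. (2020), Johari et al. (2021), Kim and Vojnovic (2021), and Hsu et al. (2022). Lykouris and Weng (2024) treat feedback delayed by a queue, with control over both admission and scheduling, and obtain $\tilde O(\sqrt T)$ regret for a fixed number of types. In Saketos et al. (2026), the learner likewise decides which tasks join the queue. Bansak et al. (2024) study irrevocable matching with server-side backlogs, but rewards are seen before matching and service rates cover the quotas.

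Overloaded queues have also been studied without learning of rewards. Stolyar and Tezcan (2011) maximize reward when customers may be refused. Talreja and Whitt (2008) analyze first-come, first-served systems stabilized by abandonment. Li et al. (2013) route identical jobs to limit unused service. We know of no earlier characterization of the optimal payoff, or of the cost of learning it, when heterogeneous jobs must all be routed and none abandons.

The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al. 2006, Bartók et al. 2014) and from adversarial bandits with switching costs (Dekel et al. 2014). Our lower bound for $\delta\le1$ shows that overload creates the costly-information structure of partial monitoring. The bound for $\delta>1$ rests on a different mechanism, in which excess jobs block the feedback of some server. In ordinary stochastic bandits, by contrast, delay has only an additive effect (Joulani et al. 2013).

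We borrow two techniques. Our learning subroutine is a form of inverse-gap weighting (Abe and Long 1999), written with a logarithmic barrier as in Foster et al. (2020) and analyzed by an induction over epochs as in Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Lemma EC.2 uses a classical sensitivity argument for network flows (see Granot and Veinott 1985). We prove the versions we need.

## 3. Model

**Notations.** For an $I\times J$ matrix $\mathbf x$, the row and column sums are $x_{i\bullet}$ and $x_{\bullet j}$. We write $|\mathbf x|=\sum_{i,j}|x_{ij}|$ and $\langle\mathbf r,\mathbf x\rangle=\sum_{i,j}r_{ij}x_{ij}$. The symbols $c$ and $C$ denote positive constants that depend only on $I$ and $J$ and may change between appearances.

There are $I$ job types, $J\ge2$ servers, and $T$ time slots. Type $i$ arrives at rate $\lambda_i>0$. Let $\lambda=\sum_i\lambda_i$ and $\delta=[\lambda-J]^+$. Each job must be routed to a server in the slot in which it arrives. Each server completes one job per slot in first-come, first-served order, and jobs routed in the same slot may be ordered arbitrarily. If server $j$ receives $\Gamma_j(t)$ jobs in slot $t$, its queue evolves as

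$$Q_j(t)=[Q_j(t-1)+\Gamma_j(t)-1]^+,\qquad Q_j(0)=0.$$

A type $i$ job completed by server $j$ yields an independent Bernoulli reward with mean $r_{ij}\in[0,1]$, revealed at the end of the slot of completion. A policy $\Pi$ knows $T$ and the arrival rates, sees job types and revealed rewards, and may randomize. If $N_{ij}$ type $i$ jobs are completed by server $j$ within the horizon, the payoff is $R^\Pi(T)=\mathbb E\langle\mathbf r,\mathbf N\rangle$.

**ASSUMPTION 1.** *Arrival counts are Poisson and independent across types and slots.*

**ASSUMPTION 2.** $1\le\lambda\le J+\sqrt T$.

Both assumptions hold throughout. The second covers all overloads up to the point where regret becomes linear.

We call this the *base system* and compare it with two relaxations. In the *immediate-feedback system*, a reward is revealed at the end of the slot in which the job is routed, but is still collected only on completion. In the *job-side system*, jobs wait in a common pool, and in each slot the platform hands at most one job to each server.

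**Oracle problem.** Call server $j$ *booked* at time $t$ if $Q_j(t)\ge T-t$. Jobs routed to it after that time are never served. Let $\tau$ be the first time some server is booked, and call the lowest-indexed such server the *sacrificed server*. Every job arriving before slot $\tau$ is served. After slot $\tau$, the platform can discard any job.

Accordingly, a *plan* $(k,s,\mathbf y,\mathbf z)$ consists of a server $k$, a fraction $s\in[0,1]$ of the horizon, and nonnegative matrices satisfying, for all $i$ and $j$,

$$y_{i\bullet}=s\lambda_i,\qquad z_{i\bullet}\le(1-s)\lambda_i,\qquad z_{\bullet j}\le1-s,\qquad y_{\bullet j}+z_{\bullet j}\le1,\qquad z_{\bullet k}=0.\tag{1}$$

Here $T\mathbf y$ and $T\mathbf z$ represent the served jobs that arrive before and after time $sT$. The *allocation* of the plan is $\mathbf x=\mathbf y+\mathbf z$, and the plan is *full* if $x_{\bullet j}=1$ for all $j$. Define

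$$R^*=R^*(\mathbf r):=\max\{\langle\mathbf r,\mathbf y+\mathbf z\rangle:(k,s,\mathbf y,\mathbf z)\text{ is a plan}\}.\tag{2}$$

For each $k$, this is a linear program in $(s,\mathbf y,\mathbf z)$.

**LEMMA 1.** *(i) If $\delta=0$, then $R^*$ is the maximum of $\langle\mathbf r,\mathbf x\rangle$ over $\mathcal P_0:=\{\mathbf x\ge0:x_{i\bullet}=\lambda_i,\ x_{\bullet j}\le1\}$.*

*(ii) If $\delta>0$, some optimal plan is full. Every full plan has $y_{\bullet j}\ge s$ for all $j$ and $1/(1+\delta)\le s\le J/\lambda$.*

By part (i), problem (2) extends the oracle program of Sun et al. (2023). The next result shows that it is the right benchmark in overload.

**PROPOSITION 1.** *In the base and immediate-feedback systems, the following hold.*

*(i) For every policy there is a random plan, whose $k$ is the sacrificed server, with an allocation $\mathbf x$ such that*

$$\xi:=\sum_{i,j}[N_{ij}-Tx_{ij}]^+\quad\text{satisfies}\quad\mathbb E\xi\le C\sqrt T.$$

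*In particular, $R^\Pi(T)\le TR^*+C\sqrt T$.*

*(ii) A policy that knows $\mathbf r$ can earn at least $TR^*-C\sqrt T$.*

We define $Reg^\Pi(T):=TR^*-R^\Pi(T)$. In the job-side system, $R^*$ is replaced by the larger value

$$\bar R:=\max_{\mathbf x\in\bar{\mathcal P}}\langle\mathbf r,\mathbf x\rangle,\qquad\bar{\mathcal P}:=\{\mathbf x\ge0:x_{i\bullet}\le\lambda_i,\ x_{\bullet j}\le1\}.$$

This bounds the payoff rate because $\mathbb E\mathbf N/T\in\bar{\mathcal P}$. The *minimax regret* of a system is

$$Reg^*(T,\lambda):=\sup_{(\lambda_i)}\ \inf_\Pi\ \sup_{\mathbf r}\ Reg^\Pi(T),$$

where the outer supremum ranges over arrival vectors with at most $I$ types and total rate $\lambda$.

## 4. Proposed Algorithms

To *route by* a matrix $\mathbf x$ means to send each type $i$ job independently to server $j$ with probability $x_{ij}/\lambda_i$. If $x_{i\bullet}<\lambda_i$, some jobs are not selected, and we call them *leftovers*. The empirical mean of an empty sample is taken to be zero.

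### 4.1. Learning With Fixed Capacity Constraints

The first algorithm learns the best matrix in a given polytope while the queues may be growing linearly. It keeps each matrix in use long enough for the feedback to return. Its barrier acts on the individual flows, which keeps every job-server pair under observation.

> **Algorithm 1: Learning Subroutine**
>
> **Data:** A duration $H$ and a polytope $\mathcal P\subseteq\{\mathbf x\ge0:x_{i\bullet}\le\lambda_i,\ x_{\bullet j}\le2\}$ containing a strictly positive matrix.
>
> Let $q$ be the length of the longest queue at the start. Set $h_m=4^m(q+1)$, $\gamma_m=h_m^{-1/2}$, and $\hat{\mathbf r}^{-1}=\mathbf 0$. For epochs $m=0,1,\dots$, until $H$ slots have elapsed:
>
> **Step 1.** Let $\mathbf x^m$ maximize $\langle\hat{\mathbf r}^{m-1},\mathbf x\rangle+\gamma_m\sum_{i,j}\log x_{ij}$ over $\mathcal P$.
>
> **Step 2.** Route by $\mathbf x^m$ for $15h_m$ slots, discarding any leftovers. The jobs routed in the first $h_m$ of these slots form the sample.
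>
> **Step 3.** If all rewards in the sample have been revealed, let $\hat{\mathbf r}^m$ be their matrix of empirical means. Otherwise set $\hat{\mathbf r}^m=\mathbf 0$.

With server-side queues we use only polytopes that produce no leftovers.

### 4.2. Choosing the Server to Sacrifice

The second algorithm spreads the excess evenly for $L$ slots and then commits to a plan.

> **Algorithm 2: Balance-Then-Sacrifice Algorithm**
>
> If $\delta=0$, run Algorithm 1 on $\mathcal P_0$ for $T$ slots. Otherwise proceed as follows.
>
> **Data:** $L\in\{1,\dots,T\}$ and $\mu_i=\min\{\lambda_i,\delta\}$. Set $n=\lfloor L/(4+4\delta)\rfloor$ in the base system and $n=L$ under immediate feedback.
>
> **Stage 1 ($L$ slots).** If $\delta>1$, route by $x_{ij}=\lambda_i/J$. If $\delta\le1$, run Algorithm 1 on
> $$\mathcal P_1=\{\mathbf x:x_{i\bullet}=\lambda_i,\ x_{\bullet j}=\lambda/J,\ x_{ij}\ge\mu_i/J\}.$$
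> In either case, mark each type $i$ job sent to server $j$ with probability $\mu_i/(Jx_{ij})$, where $\mathbf x$ is the matrix in use.
>
> **Commitment.** Let $\hat{\mathbf r}$ hold the empirical means of the jobs marked in the first $n$ slots, or set $\hat{\mathbf r}=\mathbf 0$ if any of their rewards is still unrevealed. Choose a full plan $(k,s,\mathbf y,\mathbf z)$ that is optimal for $\hat{\mathbf r}$.
>
> **Stage 2 ($\lfloor s(T-L)\rfloor$ slots).** If $\delta>1$, route by $\mathbf y/s$. If $\delta\le1$, restart Algorithm 1 on
> $$\mathcal P_2=\{\mathbf x\ge0:x_{i\bullet}=\lambda_i,\ x_{\bullet j}=y_{\bullet j}/s\}.$$
>
> **Stage 3 (remaining slots).** Route by $\mathbf z/(1-s)$ and send the leftovers to server $k$.

When $\delta$ is small, the algorithm commits only to the server loads of Stage 2 and to the short final stage. These decisions affect $O(\delta T)$ jobs, so a coarse estimate suffices for them. The matching of the other jobs continues to improve during Stage 2.

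## 5. Performance Analysis

### 5.1. Analysis of Algorithm 1

**THEOREM 1.** *Let $\mathbf x(t)$ be the matrix used by Algorithm 1 in its $t$-th slot. Conditionally on the history at its start,*

$$\mathbb E\sum_{t=1}^H\Big(\max_{\mathbf x\in\mathcal P}\langle\mathbf r,\mathbf x\rangle-\langle\mathbf r,\mathbf x(t)\rangle\Big)\le C\big(q+\sqrt H\big).$$

The theorem allows servers to be loaded at twice their capacity. Growing queues are therefore not enough, by themselves, to destroy the square-root rate.

### 5.2. Analysis of Algorithm 2

**THEOREM 2.** *In the base and immediate-feedback systems, Algorithm 2 has the following guarantees.*

*(i) If $\delta=0$, its regret is at most $C\sqrt T$.*

*(ii) If $\delta>0$ and $n\ge1$, its regret is at most*

$$C\Big(\sqrt T+\delta L+T\sqrt{\min\{\delta,1\}/n}\Big).$$

*(iii) For $\delta>0$, the choice $L=\min\{T,\lceil T^{2/3}\delta^{-1/3}\rceil\}$ gives regret at most $C(\sqrt T+(\delta T)^{2/3})$. Under immediate feedback with $\delta>1$, the choice $L=\lceil(T/\delta)^{2/3}\rceil$ gives regret at most $C\delta^{1/3}T^{2/3}$.*

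In part (ii), the first term covers ordinary learning and random fluctuations. The second counts the excess jobs placed before the commitment. The third is the cost of committing to the wrong plan. The learning slowdown enters through $n$: in the base system, the feedback available at time $L$ covers only about $L/(1+\delta)$ slots of arrivals.

### 5.3. Optimality

The main result is that these rates cannot be improved.

**THEOREM 3.** *Let $I\ge3$ and $J\ge2$. Uniformly over $T\ge1$ and $1\le\lambda\le J+\sqrt T$, and up to factors depending only on $I$ and $J$,*

$$Reg^*(T,\lambda)\asymp\begin{cases}\sqrt T+(\delta T)^{2/3}&\text{in the base system},\\[2pt] \sqrt T+\min\{\delta^{2/3},\delta^{1/3}\}\,T^{2/3}&\text{in the immediate-feedback system},\\[2pt] \sqrt T&\text{in the job-side system}.\end{cases}$$

The lower bound uses two constructions. For $\delta\le1$, two plans with different sacrificed servers differ in value by order $\Delta\delta T$. Which is better depends on a change of size $\Delta$ in a match that one plan uses and the other avoids. A platform following the second plan pays a constant for each sample of that match, and it needs about $\Delta^{-2}$ samples. Balancing $\Delta^{-2}$ against $\Delta\delta T$ gives $(\delta T)^{2/3}$.

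For large $\delta$, the platform needs $M\approx\Delta^{-2}$ samples from every server. While the informative jobs arrive, about $\delta M$ worthless ones arrive too, and some server must receive a constant share of them. That server cannot finish its samples until time of order $\delta M$. By then, order $\delta^2M$ worthless jobs have been placed irrevocably. Balancing $\delta^2\Delta^{-2}$ against $\Delta T$ gives $(\delta T)^{2/3}$ again.

By Proposition 1, measuring regret against the best policy that knows $\mathbf r$ changes it by at most $C\sqrt T$. Hence, for $\delta\ge CT^{-1/4}$, the first two rates also hold against that benchmark.

## 6. Discussion

### 6.1. Job-Side vs. Server-Side Queues

When $\lambda\le J$, the two architectures have the same oracle value and the same order of regret. In overload both can differ. Taking $s=0$ and deleting the least valuable column of a maximizer over $\bar{\mathcal P}$ shows that $R^*\ge(1-1/J)\bar R$. The loss under full information is thus small when there are many servers, but the change in the regret exponent occurs for every $J\ge2$. Our job-side algorithm uses the common pool only to discard jobs. The right to decline a job on arrival is therefore enough to restore the rate $\sqrt T$.

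### 6.2. Load Balancing in Overload

Neither algorithm of Sun et al. (2023) was designed for overload, and neither extends to it. Their barrier program has an empty domain when $\lambda\ge J$.

Their queue-based rule, with penalty $\epsilon$, keeps any two queues within $1/\epsilon$ plus the largest arrival batch of each other (see the proof of their Proposition 2). Fix $\lambda>J$ and let $1/\epsilon=o(T)$. With probability tending to one, every queue at time $\alpha T$ then holds at least $(\lambda/J-1)\alpha T-o(T)$ jobs. All servers are therefore booked by that time if $\alpha>J/\lambda$. If one type has rate one and reward one everywhere, and all other jobs are worthless, the rule earns at most $(J/\lambda+o(1))T$, whereas $R^*=1$.

### 6.3. Model Ingredients

Our hard instances contain zero rewards, while Sun et al. (2023) assume $r_{ij}\ge r_*>0$. The difference affects only constants. Rewards with mean $r_*+(1-r_*)r_{ij}$ can be simulated from rewards with mean $r_{ij}$. By Lemma 1, the oracle value becomes $r_*\min\{\lambda,J\}+(1-r_*)R^*$. Since $\mathbb E|\mathbf N|\le T\min\{\lambda,J\}$, the lower bounds persist with a factor $1-r_*$.

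The objective also attaches no cost to unequal treatment of servers or jobs. A platform that finds a sacrificed server unacceptable can read our results as an argument for explicit admission control.

## 7. Numerical Illustration

Return to the introductory example, with $r_{11}=r_{22}=1/2$ and type 3 arriving at rate $\delta\ge1$. Here $\bar R=1$, and the analysis leading to (EC.8) gives $R^*=\frac12+\frac1{2(1+\delta)}$. Splitting type 3 evenly earns $2/(2+\delta)$ per slot in the long run. Table 2 evaluates these formulas.

| $\delta$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Sacrifice one server | 0.750 | 0.667 | 0.600 | 0.556 |
| Split the excess evenly | 0.667 | 0.500 | 0.333 | 0.200 |

**Table 2** Payoff per slot in the two-server example

Either server may be sacrificed. The average of the two optimal allocations would also be optimal if it were attainable, but (EC.8) rules this out. The set of attainable allocations is thus not convex, and the platform cannot hedge between the two plans.

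## 8. Concluding Remarks

We determined the optimal payoff and the minimax regret of a platform with server-side queues, from spare capacity up to the overload at which regret becomes linear. Three questions remain open. We have not optimized the dependence on $I$ and $J$. Theorem 3 takes the worst demand mix at each load, and it would be useful to identify the mixes for which $\sqrt T$ regret remains possible. Finally, our policies use the horizon, and the best guarantee without that knowledge is unknown.

# E-Companion

## EC.1. Proofs Related to the Oracle Problem

We repeatedly use the following *filling* operation. Suppose $\mathbf x\ge0$ has $x_{i\bullet}\le a_i$ and $x_{\bullet j}\le b_j$, where $\sum_ia_i\le\sum_jb_j$. Then some $\mathbf x'\ge\mathbf x$ has $x'_{i\bullet}=a_i$ and $x'_{\bullet j}\le b_j$. To obtain it, distribute each row's deficit over the columns in proportion to their slack.

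**Proof of Lemma 1.** For part (i), each matrix in $\mathcal P_0$ is the allocation of a plan with $s=1$. Conversely, each allocation can be filled to a matrix in $\mathcal P_0$ without loss of value.

For part (ii), use compactness to take an optimal plan with the largest $s$. Since $s\lambda=|\mathbf y|\le J$, we have $s\le J/\lambda<1$. Suppose column $j$ of the allocation has slack. Let $\mathbf w$ be supported on that column, with $w_{ij}=(1-s)\lambda_i-z_{i\bullet}$. For small $\theta>0$,

$$\big(k,\ s+\theta(1-s),\ \mathbf y+\theta\mathbf z+\theta\mathbf w,\ (1-\theta)\mathbf z\big)$$

satisfies (1), has a larger $s$, and has no smaller value. This is a contradiction, so the plan is full.

Every full plan has $y_{\bullet k}=1$ and $y_{\bullet j}=1-z_{\bullet j}\ge s$. Thus $s\lambda\ge1+(J-1)s$, that is, $s(1+\delta)\ge1$. □

**LEMMA EC.1.** *An initially empty queue receives in slot $t$ a number of jobs that, given the past, is Poisson with mean $b(t)$. Suppose that, for a constant $B\ge0$, almost surely $\sum_{t=u+1}^H(b(t)-1)\le B$ for all $0\le u\le H$. Then $\mathbb EQ(H)\le B+4\sqrt{H+B}$.*

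**Proof.** Let $\Gamma(t)$ be the input and $X(u)=\sum_{t\le u}(\Gamma(t)-b(t))$. Unrolling the queue recursion gives

$$Q(H)=\max_{0\le u\le H}\sum_{t=u+1}^H(\Gamma(t)-1)\le B+2\max_{u\le H}|X(u)|.$$

The process $X$ is a martingale with $\mathbb EX(H)^2=\mathbb E\sum_{t\le H}b(t)\le H+B$. Doob's $L^2$ inequality gives the claim. □

**Proof of Proposition 1.** *Part (i).* Let $S_i(t)$ count the type $i$ arrivals through slot $t$, and let $S=\sum_iS_i$. Write $\mathbf N=\mathbf Y+\mathbf Z$, where $\mathbf Y$ counts the completed jobs that arrived in slots $1,\dots,\tau$. With $k$ the sacrificed server,

$$Y_{i\bullet}\le S_i(\tau),\qquad|\mathbf Y|\ge S(\tau-1),\qquad Z_{\bullet j}\le T-\tau,\qquad Y_{\bullet j}+Z_{\bullet j}\le T,\qquad Z_{\bullet k}=0.\tag{EC.1}$$

Define

$$\eta_1=\sum_i\max_{t\le\tau}|S_i(t)-\lambda_it|,\qquad\eta_2=\sum_i[Z_{i\bullet}-(T-\tau)\lambda_i]^+.$$

The event $\tau>t$ implies $S(t)\le JT$. Comparison with the $(JT+1)$-st point of a rate-$\lambda$ Poisson process gives $\mathbb E\tau\le1+(JT+1)/\lambda$. Doob's inequality for the stopped martingales then yields $\mathbb E\eta_1\le2\sum_i\sqrt{\lambda_i\mathbb E\tau}\le C\sqrt T$.

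Given the history through $\tau$, the count $Z_{i\bullet}$ is at most the minimum of $JT$ and a Poisson variable with mean $\nu=(T-\tau)\lambda_i$. Its expected excess over $\nu$ is zero if $\nu\ge JT$ and at most $\sqrt\nu$ otherwise. Thus $\mathbb E\eta_2\le I\sqrt{JT}$.

Reduce entries to obtain $0\le\mathbf Y'\le\mathbf Y$ and $0\le\mathbf Z'\le\mathbf Z$ with $Y'_{i\bullet}\le\tau\lambda_i$ and $Z'_{i\bullet}\le(T-\tau)\lambda_i$, removing mass at most $\eta_1+\eta_2$. By (EC.1),

$$\tau\lambda+|\mathbf Z'|\le|\mathbf Y|+\lambda+\eta_1+|\mathbf Z|\le JT+\lambda+\eta_1.$$

Set $\beta=JT/(JT+\lambda+\eta_1)$, $s=\beta\tau/T$, and $\mathbf z=\beta\mathbf Z'/T$. Then $s\lambda+|\mathbf z|\le J$. We may therefore fill $\beta\mathbf Y'/T$ to a matrix $\mathbf y$ with row sums $s\lambda_i$ and column sums at most $1-z_{\bullet j}$. The other constraints in (1) hold because $s\le\tau/T$.

Scaling by $\beta$ removes mass at most $(1-\beta)JT\le\lambda+\eta_1$. Hence $\xi\le2\eta_1+\eta_2+\lambda$, and Assumption 2 gives $\mathbb E\xi\le C\sqrt T$. The payoff bound follows from $\langle\mathbf r,\mathbf N\rangle\le T\langle\mathbf r,\mathbf x\rangle+\xi$.

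*Part (ii).* If $\delta=0$, route by an optimal matrix in $\mathcal P_0$ and apply Lemma EC.1 with $B=0$.

If $\delta>0$, take a full optimal plan. Route by $\mathbf y/s$ for $\lfloor sT\rfloor$ slots, and afterwards route by $\mathbf z/(1-s)$ with leftovers sent to $k$. Call the jobs other than leftovers *regular*. Their mean rewards sum, in expectation, to at least $TR^*-\lambda$.

Since $z_{\bullet k}=0$, no leftover precedes a regular job in any queue. At server $j$, the regular input rate minus one is $y_{\bullet j}/s-1\ge0$ in the first phase and $z_{\bullet j}/(1-s)-1\le0$ in the second. Its sum over both phases is at most

$$T(y_{\bullet j}-s)+T(z_{\bullet j}-1+s)=0.\tag{EC.2}$$

Every sum over a final segment of the horizon is therefore nonpositive. By Lemma EC.1, at most $4J\sqrt T$ regular jobs are unserved in expectation. □

## EC.2. Proofs Related to the Algorithms

We regard each job's reward as drawn when the job is routed, although it may be revealed later. If a Bernoulli sample has an independent Poisson size $K$ with mean $\nu$, its empirical mean has

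$$\text{mean squared error}\le\mathbb E\frac1{K+1}\le\frac1\nu.\tag{EC.3}$$

**Proof of Theorem 1.** Let $g(\mathbf x)=\max_{\mathbf x'\in\mathcal P}\langle\mathbf r,\mathbf x'-\mathbf x\rangle\in[0,2J]$. For each epoch that finishes within the $H$ slots, define

$$E_m=\sum_{i,j}x^m_{ij}(\hat r^m_{ij}-r_{ij})^2,\qquad D_m=\max_{\mathbf x\in\mathcal P}\Big\{|\langle\hat{\mathbf r}^m-\mathbf r,\mathbf x\rangle|-\tfrac12g(\mathbf x)\Big\}.$$

We first bound $E_m$. The sample of epoch $m$ has been routed within $15\sum_{l<m}h_l+h_m\le6h_m$ slots of the start. The input to a server during this time is stochastically dominated by a Poisson variable with mean $12h_m$. By Chebyshev's inequality, it exceeds $13h_m$ with probability at most $12/h_m$.

If no input exceeds $13h_m$, each queue holds at most $q+13h_m\le14h_m$ jobs when sampling ends, so the sample is completed within the epoch. Given the history before the epoch, pair $(i,j)$ has a Poisson sample size with mean $h_mx^m_{ij}$. Using (EC.3) and $E_m\le2J$, we get

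$$\mathbb EE_m\le(IJ+24J^2)/h_m=C\gamma_m^2.$$

Next, first-order optimality in Step 1 gives, for all $\mathbf x\in\mathcal P$,

$$\gamma_m\sum_{i,j}\frac{x_{ij}}{x^m_{ij}}\le IJ\gamma_m+\langle\hat{\mathbf r}^{m-1},\mathbf x^m-\mathbf x\rangle.$$

The inner product vanishes when $m=0$. When $m\ge1$, we apply the definition of $D_{m-1}$ to both $\mathbf x^m$ and $\mathbf x$ and obtain

$$\gamma_m\sum_{i,j}\frac{x_{ij}}{x^m_{ij}}+\tfrac12g(\mathbf x^m)\le IJ\gamma_m+\tfrac32g(\mathbf x)+2D_{m-1}.\tag{EC.4}$$

The arithmetic-geometric mean inequality and $x_{ij}\le2$ give

$$|\langle\hat{\mathbf r}^m-\mathbf r,\mathbf x\rangle|\le\frac{\gamma_m}{16}\sum_{i,j}\frac{x_{ij}^2}{x^m_{ij}}+\frac{4E_m}{\gamma_m}\le\frac{\gamma_m}8\sum_{i,j}\frac{x_{ij}}{x^m_{ij}}+\frac{4E_m}{\gamma_m}.$$

Substituting (EC.4) and using $3/16\le1/2$, we find

$$D_m\le\tfrac14D_{m-1}+\tfrac18IJ\gamma_m+4E_m/\gamma_m.$$

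For $m=0$, the same bound holds without the first term. Since $\gamma_{m-1}=2\gamma_m$, induction gives $\mathbb ED_m\le C\gamma_m$. Taking $\mathbf x$ with $g(\mathbf x)=0$ in (EC.4) now shows that $\mathbb Eg(\mathbf x^m)\le C\gamma_m$ for $m\ge1$.

Epoch 0 contributes at most $30J(q+1)$ to the sum in the theorem. Epoch $m\ge1$ is reached only if $h_m\le H$, and it contributes at most $C\sqrt{h_m}$. Summing the geometric series proves the claim. □

For the plan chosen by Algorithm 2 and a reward matrix $\mathbf u$, define

$$W(\mathbf u)=\begin{cases}\max_{\mathbf v\in s\mathcal P_2}\langle\mathbf u,\mathbf v+\mathbf z\rangle&\text{if }\delta\le1,\\ \langle\mathbf u,\mathbf y+\mathbf z\rangle&\text{if }\delta>1.\end{cases}$$

This is the value still available after the commitment. Each $(k,s,\mathbf v,\mathbf z)$ with $\mathbf v\in s\mathcal P_2$ is a plan. Hence $W(\mathbf u)\le R^*(\mathbf u)$, with equality at $\mathbf u=\hat{\mathbf r}$. Write $\bar\delta=\min\{\delta,1\}$.

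**LEMMA EC.2.** $R^*(\mathbf r)-W(\mathbf r)\le C\sum_{i,j}\min\{\lambda_i,\bar\delta\}\,|\hat r_{ij}-r_{ij}|$.

**Proof.** Let $(k',s',\mathbf y',\mathbf z')$ be a full plan that is optimal for $\mathbf r$. If $\delta>1$, the left side is at most $\langle\mathbf r-\hat{\mathbf r},\mathbf y'+\mathbf z'-\mathbf y-\mathbf z\rangle$. The $(i,j)$ entries of both allocations lie in $[0,\min\{\lambda_i,1\}]$, which gives the claim.

Now let $\delta\le1$, and define $W'$ from the primed plan as $W$ was defined. Since $W'(\mathbf r)=R^*(\mathbf r)$ and $W'(\hat{\mathbf r})\le W(\hat{\mathbf r})$,

$$R^*(\mathbf r)-W(\mathbf r)\le(W'-W)(\mathbf r)-(W'-W)(\hat{\mathbf r}).\tag{EC.5}$$

The problem defining $W$ is a transportation problem with row sums $s\lambda_i$ and column sums $1-z_{\bullet j}$, and likewise for $W'$. By Lemma 1, both $1-s$ and $1-s'$ lie in $[0,\delta]$. The two lists of row and column sums therefore differ by at most $(\lambda+J)\delta\le(2J+1)\delta$ in total.

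Fix $\mathbf u$, and choose maximizers $\mathbf v,\mathbf v'$ of the two problems with $|\mathbf v'-\mathbf v|$ as small as possible. View $\mathbf v'-\mathbf v$ as a flow, with positive entries directed from types to servers and negative entries the other way.

This flow has no directed cycle. Otherwise, a small circulation $\mathbf w$ around the cycle would leave $\mathbf v+\mathbf w$ and $\mathbf v'-\mathbf w$ feasible for their respective problems. Optimality would force $\langle\mathbf u,\mathbf w\rangle=0$, and $\mathbf v+\mathbf w$ would be a maximizer closer to $\mathbf v'$.

An acyclic flow is a sum of paths from sources to sinks, so each of its entries is at most $(2J+1)\delta$ in absolute value. Also $|z'_{ij}-z_{ij}|\le\delta$, and the entries in row $i$ of any allocation lie in $[0,\lambda_i]$. Thus

$$|(v'_{ij}+z'_{ij})-(v_{ij}+z_{ij})|\le\min\{\lambda_i,(2J+2)\delta\}.$$

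Along $\mathbf u=\hat{\mathbf r}+\theta(\mathbf r-\hat{\mathbf r})$, both $W$ and $W'$ are continuous and piecewise linear in $\theta$. Except at finitely many points, the derivative of $W'-W$ is $\langle\mathbf r-\hat{\mathbf r},\mathbf v'+\mathbf z'-\mathbf v-\mathbf z\rangle$ for any choice of maximizers. Integrating over $\theta\in[0,1]$ and using (EC.5) completes the proof. □

**Proof of Theorem 2.** Part (i) follows from Theorem 1 with $q=0$, Lemma 1(i), and Lemma EC.1 with $B=0$.

For part (ii), let $\mathbf x(t)$ be the matrix used in slot $t$, and let $U$ be the number of regular jobs left unserved. The payoff is at least $\mathbb E\sum_t\langle\mathbf r,\mathbf x(t)\rangle-\mathbb EU$.

*Backlog.* In Stage 1, each server has input rate $1+\delta/J$. In Stages 2 and 3, the regular input rates are those used in (EC.2), with $T-L$ in place of $T$. Lemma EC.1 therefore applies with $B=\delta L/J$, both at time $L$ and at time $T$. Hence $\mathbb EU$ and $\mathbb E\max_jQ_j(L)$ are at most $C(\sqrt T+\delta L)$.

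*Stage 1.* If $\delta>1$, the shortfall from $LR^*$ is at most $JL\le J\delta L$. If $\delta\le1$, let $\mu=\sum_i\mu_i\le I\delta$. Remove mass at most $2\mu$ from an optimal allocation so that its row sums are at most $\lambda_i-\mu_i$ and its column sums are at most $(\lambda-\mu)/J$. Adding $\mu_i/J$ to each entry of row $i$ and filling produces a matrix in $\mathcal P_1$ of value at least $R^*-2I\delta$. By Theorem 1, the expected shortfall is at most $2I\delta L+C\sqrt T$.

*Stages 2 and 3.* Rounding the length of Stage 2 costs at most $\lambda$. When $\delta\le1$, Theorem 1 applies to $\mathcal P_2$, because its column sums are at most $1/s\le2$ and it contains the positive matrix $[\lambda_iy_{\bullet j}/(s\lambda)]$. With the backlog bound at time $L$, we obtain for every $\delta>0$

$$\mathbb E\sum_{t>L}\langle\mathbf r,\mathbf x(t)\rangle\ge(T-L)\,\mathbb EW(\mathbf r)-C(\sqrt T+\delta L).$$

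The regret is thus at most $C(\sqrt T+\delta L)+T\,\mathbb E[R^*-W(\mathbf r)]$.

*Commitment.* Condition on everything before a slot of Stage 1, including unrevealed rewards. The numbers of marked $(i,j)$ jobs in that slot with rewards one and zero are independent Poisson variables with means $r_{ij}\mu_i/J$ and $(1-r_{ij})\mu_i/J$, whatever matrix is in use. The marked jobs of the first $n$ slots therefore form a sample to which (EC.3) applies with $\nu=n\mu_i/J$.

Under immediate feedback, this sample is always available. In the base system, it is available unless some server receives more than $L-n\ge3L/4$ jobs in the first $n$ slots. That count is Poisson with mean at most $L/4$, so Chebyshev's inequality bounds the failure probability by $J/L$. Since $\min\{\lambda_i,\bar\delta\}\le\sqrt{\mu_i\bar\delta}$, Lemma EC.2 gives

$$\mathbb E[R^*-W(\mathbf r)]\le C\Big(\sqrt{\bar\delta/n}+\bar\delta/L\Big)\le C\sqrt{\bar\delta/n}.$$

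This proves part (ii).

For part (iii), suppose first that $n\ge1$. Then $n\ge L/(8+8\delta)$, and $\bar\delta(1+\delta)\le2\delta$ gives $\bar\delta/n\le16\delta/L$. If $\delta T\le1$, then $L=T$ and the last two terms in part (ii) are bounded by a constant. Otherwise each is at most $C((\delta T)^{2/3}+\delta)$, and $\delta\le\sqrt T$.

If $n=0$, then $L<4+4\delta$. This forces either $T\le C$ or $T\le C(\delta T)^{2/3}$, so the trivial regret bound $JT$ suffices. The last claim follows by substituting $n=L$ in part (ii). □

## EC.3. Proof of Theorem 3

Theorem 2 gives the first two upper bounds. A job-side platform can imitate Algorithm 1 on $\bar{\mathcal P}$ by keeping a virtual queue for each server and never dispatching leftovers. Theorem 1 and Lemma EC.1 bound its regret by $C\sqrt T$. It remains to prove the lower bounds.

### EC.3.1. Preliminaries

Let type 1 have rate one, let $r_{11}=1$, and let all other rewards be zero. The benchmark is one, as the plan with $k=2$, $s=0$, and $z_{11}=1$ shows. In all three systems, the payoff is at most $\mathbb E\min\{\mathrm{Poisson}(T),T\}\le T-c\sqrt T$. Thus $Reg^*\ge c\sqrt T$.

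For the server-side systems, it now suffices to prove $Reg^*\ge cD-C\sqrt T$, where $D$ is the second term of the claimed rate. Since $D\le T$, we may assume that $D\ge1$ and that $T$ exceeds any given constant depending on $J$.

Fix a policy, take $\mathbf x$ and $\xi$ from Proposition 1, and write $G=R^*-\langle\mathbf r,\mathbf x\rangle\ge0$. Then $Reg^\Pi(T)\ge\mathbb E[TG+\xi]-2\mathbb E\xi$. Consequently,

$$TG+\xi\ge K\text{ on an event }\mathcal E\quad\Longrightarrow\quad Reg^\Pi(T)\ge K\,\mathbb P(\mathcal E)-C\sqrt T.\tag{EC.6}$$

We also need a standard change of measure. Let $M\ge1$ be an integer and $\Delta=1/(16\sqrt M)$. Consider two instances that differ only on a set of job-server pairs with a common mean. Let this mean be $\theta$ under $\mathbb P$ and $\theta'$ under $\mathbb P'$, where $\theta,\theta'\in[1/4,3/4]$ and $|\theta-\theta'|=2\Delta$. Draw the rewards on these pairs, in order of routing, from one i.i.d. sequence.

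If an event $\mathcal E$ depends on that sequence only through its first $M$ terms, then

$$\mathbb P'(\mathcal E)\ge\tfrac12\,\mathbb P(\mathcal E)^2.\tag{EC.7}$$

Indeed, under $\mathbb P'$ the likelihood ratio of those terms has second moment $\big(1+\frac{4\Delta^2}{\theta'(1-\theta')}\big)^M\le e^{1/12}<2$, and the Cauchy–Schwarz inequality gives (EC.7).

### EC.3.2. The Case $0<\delta\le1$

Here $D=(\delta T)^{2/3}$. Set $M=\lfloor D\rfloor$, so that $\Delta\delta T\ge D/16$. Take $\lambda_1=\lambda_2=(1+\delta)/2$ and $\lambda_3=J-1$. The nonzero rewards are

$$r_{11}=\tfrac12,\qquad r_{2j}=1-\kappa\quad\text{and}\quad r_{3j}=1\quad\text{for }j\ge2.$$

With $\kappa_0=(3+\delta)/8$, let $\kappa=\kappa_0+\Delta$ under $\mathbb P$ and $\kappa=\kappa_0-\Delta$ under $\mathbb P'$. In both cases $5/16\le\kappa\le9/16$.

*Values of plans.* For any plan, let $\ell=J-1-\sum_{j\ge2}x_{3j}$. Types 1 and 2 together occupy at most $\ell$ on servers $2,\dots,J$. Therefore

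$$\langle\mathbf r,\mathbf x\rangle\le J-1-\kappa\ell+\tfrac12x_{11},\qquad x_{11}+x_{2\bullet}\le1+\ell,\qquad x_{2\bullet}\ge s(1+\delta)/2.$$

Put $v_0=J-3/4$. If $k=1$, then $x_{11}=y_{11}\le s(1+\delta)/2\le x_{2\bullet}$. Hence $x_{11}\le(1+\ell)/2$ and

$$\langle\mathbf r,\mathbf x\rangle\le v_0-(\kappa-\tfrac14)\ell\le v_0-\ell/16.$$

The value $v_0$ is attained with $k=1$, $s=1/(1+\delta)$, $y_{11}=y_{21}=1/2$, and $y_{3j}=s$, $z_{3j}=1-s$ for $j\ge2$.

If $k\ge2$, then $\sum_{j\ge2}x_{3j}\le s(J-1)+(1-s)(J-2)$, so $\ell\ge1-s$. It follows that

$$x_{11}\le1+\ell-(1-\ell)\frac{1+\delta}2=\frac{1-\delta}2+4\kappa_0\ell.$$

We also have $x_{11}\le(1+\delta)/2$. Let $\ell^*=\delta/(4\kappa_0)$, which is at least $\delta/2$. Since $0<\kappa<2\kappa_0$,

$$\langle\mathbf r,\mathbf x\rangle\le v_0+\min\{\delta/4,\ 2\kappa_0\ell-\delta/4\}-\kappa\ell\le v_0+(\kappa_0-\kappa)\ell^*.$$

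The last value is attained with $k=2$, $s=1-\ell^*$, and

$$y_{11}=s\lambda_1,\quad z_{11}=(1-s)\lambda_1,\quad y_{21}=\tfrac{1-\delta}2,\quad y_{22}=\ell^*,\quad y_{3j}=s\ \ (j\ge2),\quad z_{3j}=1-s\ \ (j\ge3).$$

Thus, under $\mathbb P$, we have $G\ge\ell/16$ when $k=1$ and $G\ge\Delta\delta/2$ when $k\ge2$. Under $\mathbb P'$, we have $G\ge\Delta\delta/2$ when $k=1$.

*Information.* Let $\mathcal E$ be the event that server 1 is sacrificed and at most $M$ type 2 jobs are routed to servers $2,\dots,J$ before slot $\tau$. On $\mathcal E$, under either form of feedback, the decisions through slot $\tau$ use only the first $M$ rewards on the perturbed pairs. Changing later rewards leaves these decisions, and hence $\mathcal E$, unchanged. So (EC.7) applies.

Under $\mathbb P$, consider an outcome outside $\mathcal E$. If $k\ge2$, then $TG\ge D/32$. If $k=1$, more than $D$ type 2 jobs are routed to servers $2,\dots,J$ before slot $\tau$. All of them are completed, so $T\ell\ge D-\xi$. In both cases $TG+\xi\ge D/32$. Under $\mathbb P'$, the same inequality holds on $\mathcal E$.

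By (EC.7), either $\mathbb P(\mathcal E^c)\ge1/2$ or $\mathbb P'(\mathcal E)\ge1/8$. By (EC.6), the regret in one of the two instances is at least $D/256-C\sqrt T$.

### EC.3.3. The Case $1\le\delta\le\sqrt T$

Take $\lambda_1=1$, $\lambda_2=J-1$, and $\lambda_3=\delta$. The nonzero rewards are $r_{11}=\theta_1$ and $r_{2j}=\theta_j$ for $j\ge2$, with every $\theta_j\in[7/16,5/8]$. Call a job *informative* if it is routed along one of these pairs. Group 1 consists of server 1, and group 2 consists of the other servers.

*Values of plans.* Let $\bar\theta_1=\theta_1$, $\bar\theta_2=\min_{j\ge2}\theta_j$, and $\theta_{\min}=\min_j\theta_j$. For any plan, set $\ell_1=1-x_{11}$ and $\ell_2=J-1-\sum_{j\ge2}x_{2j}$. Then

$$\langle\mathbf r,\mathbf x\rangle\le\sum_j\theta_j-\bar\theta_1\ell_1-\bar\theta_2\ell_2.$$

The type 3 mass on group $h$ is at most $\ell_h$, so $\ell_1+\ell_2\ge s\delta$. Let $a$ be the group containing $k$, and let $b$ be the other group. Because $z_{\bullet k}=0$, we have $\ell_a\ge1-s$, as in EC.3.2. Together these give $\ell_a\ge(\delta-\ell_b)/(1+\delta)$.

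The value $\sum_j\theta_j-\theta_{\min}\delta/(1+\delta)$ is attainable. Take $s=1/(1+\delta)$, feed each server its informative type at rate one, and sacrifice a server with reward $\theta_{\min}$ by sending it all type 3 jobs. Since $\delta\ge1$ and $\bar\theta_b-\bar\theta_a/2\ge1/8$, every plan satisfies

$$G\ge\tfrac12(\bar\theta_a-\theta_{\min})+\tfrac18\ell_b.\tag{EC.8}$$

Call group $h$ *wrong* if $\bar\theta_h\ge\theta_{\min}+\Delta$. By (EC.8), if at least $F$ type 3 jobs are completed by a wrong group, then

$$TG+\xi\ge\min\{\Delta T/2,\ F/8\}.\tag{EC.9}$$

*Instances.* Under $\mathbb P$, let $\theta_1=1/2$ and $\theta_j=1/2+\Delta$ for $j\ge2$, so that group 2 is wrong. The alternative $\mathbb P_1$ changes $\theta_1$ to $1/2+2\Delta$. For $j\ge2$, the alternative $\mathbb P_j$ changes $\theta_j$ to $1/2-\Delta$. Under every alternative, group 1 is wrong.

*Time scales.* In the base system, set

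$$t_1=\max\{20,\lceil(T/\delta^2)^{2/3}\rceil\},\qquad t_0=\max\{t_1,\lfloor\delta t_1/(2J)\rfloor\}.$$

Under immediate feedback, set $t_0=t_1=\max\{20,\lceil(T/\delta)^{2/3}\rceil\}$. In both cases, let $t_2=\min\{t_0,\lfloor T/(3\lambda)\rfloor\}$ and $M=2Jt_1$. For $T$ above a constant, $t_1\le T$ and $t_2\ge20$.

Let $\mathcal A$ be the event that both of the following hold:

- The first $t_1$ slots bring at most $M$ jobs of types 1 and 2, and at least $\delta t_1/2$ jobs of type 3.
- The first $t_2$ slots bring at most $2\lambda t_2$ jobs in total, and at least $\delta t_2/2$ jobs of type 3.

Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le5/t_1+5/t_2\le1/2$. On $\mathcal A$, every job arriving by slot $t_2$ is completed, since $t_2+2\lambda t_2\le T$.

*Blocked feedback.* We claim that, on $\mathcal A$, some server reveals at most $M$ informative rewards by the end of slot $t_2$. This is clear if $t_0=t_1$.

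Otherwise we are in the base system, and some server receives at least $\delta t_1/(2J)\ge t_2$ jobs during the first $t_1$ slots. It completes at most $t_2$ jobs by slot $t_2$. Because service is first-come, first-served, all of these arrived during the first $t_1$ slots. At most $M$ of them are informative, which proves the claim.

*Conclusion.* Let $\mathcal B$ be the event that server 1 receives at least $\delta t_2/4$ type 3 jobs by slot $t_2$. Put $K=\min\{\Delta T/2,\ \delta t_2/32\}$.

On $\mathcal A\setminus\mathcal B$, group 2 completes at least $\delta t_2/4$ type 3 jobs. If $\mathbb P(\mathcal A\setminus\mathcal B)\ge1/4$, then (EC.6) and (EC.9) give regret at least $K/4-C\sqrt T$ under $\mathbb P$.

Otherwise $\mathbb P(\mathcal A\cap\mathcal B)\ge1/4$. Let $\mathcal E_j$ be the part of $\mathcal A\cap\mathcal B$ on which server $j$ reveals at most $M$ informative rewards by slot $t_2$. By the claim, $\mathbb P(\mathcal E_j)\ge1/(4J)$ for some $j$.

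Server $j$ reveals rewards in order of routing, so $\mathcal E_j$ depends on its informative rewards only through the first $M$. By (EC.7), $\mathbb P_j(\mathcal E_j)\ge1/(32J^2)$. On $\mathcal E_j$, group 1 completes at least $\delta t_2/4$ type 3 jobs. The regret under $\mathbb P_j$ is therefore at least $K/(32J^2)-C\sqrt T$.

It remains to evaluate $K$. Since $\lambda\le(J+1)\delta$,

$$K\ge c\min\{T/\sqrt{t_1},\ \delta t_0,\ T\}.$$

In the base system, $t_1\asymp(T/\delta^2)^{2/3}$ and $t_0\ge\delta t_1/(4J)$, so $K\ge c(\delta T)^{2/3}$. Under immediate feedback, $t_0=t_1\asymp(T/\delta)^{2/3}$, so $K\ge c\,\delta^{1/3}T^{2/3}$. These are the required values of $D$, which completes the proof of Theorem 3. □
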